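# Marking Defended Machines in Anti-Malware Sandbox Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sandbox game of Sikdar et al., anti-malware (AM) defends a fraction $D$ of all machines and commits to a way of generating sandboxes. Malware (M) then decides where to attack. We prove lower bounds on AM's loss for $D>1/2$, and study when AM can attain them by writing a visible mark on machines it defends.

With one sandbox run per machine, we give a formula for the optimal loss with marks in every population of machines. One bit attains it, and longer marks do no better. If at least half of every machine type is defended, this loss is $(2D-1)^2/(4D)$. Without marks, a population of identical machines loses $(2D-1)/(4D)$.

With $k$ runs per machine, AM can protect all its machines if and only if $D\le k^k/(k^k+(k-1)^{k-1})$. Above this threshold we give an explicit lower bound, which one bit attains whenever at least half of every type is defended. The optima assume that M breaks ties in AM's favor, and one bit removes this assumption at arbitrarily small cost.

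## 1 Introduction

An anti-malware product (AM) that does not recognize a file can run it in a sandbox and watch what it does. Malware (M) answers by inspecting its surroundings before it decides whether to attack. Sikdar et al. [8] model this contest as a Stackelberg game and solve it at the two ends of the coverage range. If AM defends every machine, it loses a quarter of them. If it defends a fraction $D\le 1/2$, it loses none, because the undefended machines tempt M to attack everywhere, including in the sandbox.

For the settings in between, which they call *hard*, their algorithm solves exponentially many nonconvex programs. They also suggest that AM could change the deployment itself by adding dummy machines.

We consider a smaller change. AM is installed on the machines it defends, so it can leave a *mark* on them, such as a file or a registry key that any program can read. A mark hides nothing. M knows how marks are assigned and is free to ignore them. We ask:

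*How small can AM's loss be in the hard settings, and can AM reach that limit by giving malware more information?*

### 1.1 Our Contributions

We add marks to the game of [8], and allow AM up to $k$ sandbox runs per machine. Their game is the case with $k=1$ and no marks.

**Stage 1:** AM commits to a randomized rule for marking each defended machine and choosing its sandboxes.

**Stage 2:** M learns the rule and picks an attack probability for every environment.

**Stage 3:** M runs in the sandboxes. If it hides in all of them, it runs on the real machine.

Let $V$ be the least total fraction of infected machines that AM can guarantee. The undefended machines absorb at most $1-D$ of these infections, so AM loses at least $V-(1-D)$. Marks cannot lower $V$, but they can change which machines are infected. Our results are as follows, with ties broken in AM's favor as in [8].

- For $k=1$, $D>1/2$ and every population, we prove an explicit lower bound $\Lambda$ on AM's loss, with or without marks (Theorem 1). One bit attains it, and $\Lambda=V-(1-D)$ (Theorem 2). We also find the largest value of $\Lambda$ at each coverage $D$ (Corollary 1).
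- For every $k$ and every population, complete protection is possible exactly when $D\le D_k=k^k/(k^k+(k-1)^{k-1})$. The first three thresholds are $1/2$, $4/5$ and $27/31$. Above $D_k$, the loss is at least an explicit quantity $\ell_k(D)$ (Theorem 3).
- One bit attains $\ell_k(D)$ whenever at least half of every machine type is defended. For $k\ge2$, a share of $2/(k+2)$ suffices (Theorem 4).

The gain from one bit is unbounded. For $k=1$ and identical machines, it multiplies the optimal loss by $2D-1$. At $D=0.6$, the infected share of AM's machines falls from $13.9\%$ to $2.8\%$. Section 6 removes the tie-breaking assumption.

## 2 Related Work

**Sandbox games.** The closest work is [8]. We take from it the model, the solution concept and two basic strategies: copying the host, and drawing the sandbox from the undefended machines. MacQueen et al. [6] study a different Stackelberg game, in which the defender randomizes over detection tools.

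**Altering real machines.** Chen et al. [2] and Zhang et al. [12] plant signs of analysis environments on real machines, so that evasive malware stays dormant. The idea of editing the real machine comes from this line of work. Our marks are used differently: a sandbox is marked only if its host is, and M best responds to the marking rule.

**Game theory.** Marking is a form of information design [4], which Xu et al. [11] apply to security games. In a two-player normal-form game, a leader gains nothing by signaling its realized action [3]. Here two runs of one program receive correlated signals, and neither run remembers the other. M thus resembles the absent-minded driver [7]. Kovarik et al. [5] and Tewolde et al. [10] consider tests of agents that cannot tell testing from deployment, with repeated tests in [10].

Our proofs use the minimax theorem [9]. Lemma 3 adapts the separation argument behind Blackwell's comparison of experiments [1].

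## 3 Modeling the Marked Sandbox Game

**Settings.** There is a finite set $\mathcal M$ of machine types. Among all machines, a fraction $d_r$ are defended and of type $r$, and a fraction $w_r$ are undefended and of type $r$. We write $D=\sum_r d_r$ and $W=\sum_r w_r=1-D$.

**Marks.** There is a finite set $\Sigma$ of marks, which contains $0$ for "unmarked". An *environment* is a pair in $\mathcal M\times\Sigma$. An undefended machine of type $r$ always presents $(r,0)$. *No marks* means $\Sigma=\{0\}$, and *one bit* means $\Sigma=\{0,1\}$.

**AM's strategies.** For each type $r$, a strategy $\pi$ specifies a joint distribution of a mark $\sigma$ and a list $S$ of at most $k$ environments. The real machine presents $(r,\sigma)$, and the sandboxes present the entries of $S$. AM cannot change the type of a real machine.

**M's strategies.** A strategy is a function $\rho:\mathcal M\times\Sigma\to[0,1]$. In each run, M attacks with the probability that $\rho$ assigns to the environment, independently of other runs.

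**Utilities.** AM's *loss* is the mass of defended machines that are infected:
$$L(\pi,\rho)=\sum_r d_r\,\mathbb E\Big[\rho(r,\sigma)\prod_{e\in S}\big(1-\rho(e)\big)\Big].$$
The utilities are $u_{\rm AM}=D-L$ and $u_{\rm M}=\sum_r w_r\rho(r,0)+L$.

**Solution concept.** We study the AM-optimal subgame perfect equilibrium (SPNE). The *optimal loss* is the least value of $L(\pi,\rho)$ over pairs in which $\rho$ maximizes $u_{\rm M}(\pi,\cdot)$. With $k=1$ and no marks, this is the problem of [8] for sophisticated, randomized players.

Let $V=\min_\pi\max_\rho u_{\rm M}(\pi,\rho)$ in the game with $k$ runs and no marks.

**Lemma 1.** *For every set of marks, the optimal loss is at least $V-W$.*

*Proof.* Erasing the marks from $\pi$ gives a strategy $\pi'$ of the unmarked game. A strategy of M that ignores marks earns the same against $\pi$ and $\pi'$. Hence a best response to $\pi$ earns at least $V$. At most $W$ of this comes from undefended machines. ∎

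## 4 SPNE When AM Runs One Sandbox

In this section $k=1$ and $D>1/2$. We start with the simplest case in which a mark helps.

**Example 1.** Suppose that all machines have the same type. Without marks, AM only chooses the probability $p$ of using a sandbox, and $u_{\rm M}=\rho-Dp\rho^2$.

- If $p\ge 1/(2D)$, then M plays $\rho=1/(2Dp)$ and the loss is $(2D-1)/(4Dp)$.
- Otherwise M plays $\rho=1$, and the loss exceeds $D-1/2$.

So the optimal loss is $(2D-1)/(4D)$.

Now let AM draw two independent bits on each machine, each equal to $1$ with probability $\beta=(2D-1)/D$. **The real machine shows their OR, and the sandbox shows their AND.** Let M attack with probability $b$ when it sees $0$, and $z$ when it sees $1$. Put $y=(1-\beta)b+\beta z$. Since $D(1-\beta)=W$,
$$L=Dy(1-y)+W\beta(z-b),\qquad u_{\rm M}=Wy+Dy(1-y).$$
The best responses are the pairs with $y=1/(2D)$. One of them is $b=1$, $z=1/2$, for which
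$$L=\frac{D\beta^2}{4}=\frac{(2D-1)^2}{4D}.$$
M earns exactly what it earned before, but takes more of it from the undefended machines. ∎

In a general setting, the answer depends on how much the defended and undefended machines overlap. For $\gamma\ge0$, define
$$\operatorname{ov}(\gamma)=\sum_r\min(d_r,\gamma w_r),$$
and let
$$\Lambda=\sup\ \frac{D-(1+\kappa)W-\mathbb E\operatorname{ov}(\gamma)}{2+\kappa+\mathbb E\gamma+1/H},\qquad\text{where } H=\kappa+\mathbb E\frac{\gamma}{1+\gamma}.\tag{1}$$
The supremum is over numbers $\kappa\ge0$ and nonnegative random variables $\gamma$ with at most two values, subject to $H>0$. It therefore involves four real parameters, whatever the number of types. Taking $\gamma\equiv0$ and $\kappa=2D-1$ gives
$$\Lambda\ge\frac{(2D-1)^2}{4D}>0.$$

**Theorem 1.** *Let $k=1$ and $D>1/2$. In every setting, $V\ge W+\Lambda$. Hence, for every set of marks, the optimal loss is at least $\Lambda$.*

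*Proof.* Fix $\kappa$ and $\gamma$ as in (1). We construct a mixture of M's strategies that earns at least $W$ plus the ratio in (1) against every unmarked $\pi$.

Let $\gamma$ take the values $\gamma_1<\dots<\gamma_J$ with positive probabilities $P_1,\dots,P_J$, and put $\gamma_0=0$. For $0\le j\le J$, define
$$C_j=\sum_{i=1}^jP_i,\qquad \mu_j=1+\kappa+\sum_{i=1}^jP_i\gamma_i,\qquad H_j=1+\kappa-\sum_{i=1}^j\frac{P_i}{1+\gamma_i}.$$
The $H_j$ decrease to $H_J=H>0$, and $H_j\ge1-C_j$. Put
$$\xi_j=C_j+(1+\gamma_j)H_j\ge1,\qquad \delta_0=\frac1{H_0},\qquad \delta_j=\frac1{H_j}-\frac1{H_{j-1}}\quad(j\ge1).$$
For $j\ge1$ we also have $\xi_j=C_{j-1}+(1+\gamma_j)H_{j-1}$. The two expressions for $\xi_j$ give
$$\xi_j\delta_j=\frac{C_j}{H_j}-\frac{C_{j-1}}{H_{j-1}},\qquad \xi_j^2\delta_j=\frac{C_j^2}{H_j}-\frac{C_{j-1}^2}{H_{j-1}}+(1+\gamma_j)P_j.$$
Since $\xi_0=H_0=1+\kappa$, summing yields
$$\sum_{j=0}^i\delta_j=\frac1{H_i},\qquad\sum_{j=0}^i\xi_j\delta_j=1+\frac{C_i}{H_i},\qquad\sum_{j=0}^i\xi_j^2\delta_j=\mu_i+C_i+\frac{C_i^2}{H_i}.\tag{2}$$

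The *level* $\lambda(r)$ of type $r$ is the number of $j\ge1$ with $\gamma_jw_r\le d_r$. For $0\le j\le J$, let strategy $\rho^j$ attack types of level $i$ with probability
$$\rho^j_i=\begin{cases}1&\text{if } i<j,\\ C_i/\xi_j&\text{if } i\ge j.\end{cases}$$
For a function $X$ of M's strategy, write $\langle X\rangle=\sum_j\xi_j^2\delta_jX(\rho^j)$. By (2), the total weight $\langle1\rangle=\mu_J+1+1/H$ is the denominator in (1). Also by (2), for levels $h\ge i$,
$$\langle1-\rho_i\rangle=\sum_{j=0}^i\delta_j\xi_j(\xi_j-C_i)=\mu_i,\qquad \langle\rho_h(1-\rho_i)\rangle=C_h\sum_{j=0}^i\delta_j(\xi_j-C_i)=C_h.$$
For $h<i$, the identity $\rho_h(1-\rho_i)=\rho_i(1-\rho_h)+(1-\rho_i)-(1-\rho_h)$ gives
$$\langle\rho_h(1-\rho_i)\rangle=C_i+\mu_i-\mu_h\ge C_h.$$

So a defended machine of level $h$ contributes at least $C_h$, whichever sandbox it uses. Skipping the sandbox only increases the contribution. Therefore, for every $\pi$,
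$$\langle u_{\rm M}-W\rangle\ge\sum_r\big(d_rC_{\lambda(r)}-w_r\mu_{\lambda(r)}\big).$$
By the definition of levels,
$$\mathbb E\min(d_r,\gamma w_r)=d_r(1-C_{\lambda(r)})+w_r(\mu_{\lambda(r)}-1-\kappa).$$
Hence the last sum is the numerator in (1). Dividing by $\langle1\rangle$ and taking the supremum gives $V-W\ge\Lambda$. Lemma 1 completes the proof. ∎

**Theorem 2.** *Let $k=1$ and $D>1/2$. In every setting, the optimal loss with one bit is $\Lambda$, and $\Lambda=V-W$. It is attained in an SPNE where M attacks with probability $1$ in unmarked environments and $1/2$ in marked ones.*

The construction replaces the two bits of Example 1 by two points of an interval $[0,A]$. The larger point describes a real machine, and the smaller describes its sandbox. Lemma 2 chooses the interval, and Lemma 3 assigns machine types to its points.

Put $a=\sqrt\Lambda$. Copying the host gives $V\le W+D/4$, so Theorem 1 implies $0<4a^2\le D$.

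**Lemma 2.** *There is an $R\in[a,\sqrt{W+a^2}\,]$ such that, for every number $\gamma\ge0$,*
$$F(R,\gamma):=(2+\gamma)a^2+2aR-\frac{\gamma}{1+\gamma}R^2+\operatorname{ov}(\gamma)\ \ge\ D-W.$$

*Proof.* First let $\gamma$ be random with at most two values, and put $y=\mathbb E\frac\gamma{1+\gamma}$. Choose
$$H=\max\Big(y,\frac a{\sqrt{W+a^2}}\Big),\qquad\kappa=H-y,\qquad R=\frac aH.$$
Then $R$ lies in the required interval and $\kappa(W+a^2-R^2)=0$. Adding this zero term gives
$$\mathbb EF(R,\gamma)=a^2\big(2+\kappa+\mathbb E\gamma+1/H\big)+\kappa W+\mathbb E\operatorname{ov}(\gamma),$$
which is at least $D-W$ by (1).

For each number $\gamma$, the admissible values of $R$ form a compact interval, because $F$ is continuous and concave in $R$. The minimax theorem [9] lets us exchange maximum and minimum for a continuous concave–linear function on a product of compact intervals. Applying it to $R$ and the mixing probability shows that any two of the admissible intervals meet. Compact intervals that meet pairwise have a common point. ∎

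Fix this $R$, and put
$$A=R-a,\qquad \nu=2a^2+2aR-(D-W).$$
Lemma 2 at $\gamma=0$ shows that $\nu\ge0$.

**Lemma 3.** *There are measurable functions $\chi_r:[0,A]\to[0,1]$ with $\sum_r\chi_r=1$ such that*
$$d'_r=\int_0^A2s\,\chi_r(s)\,ds,\qquad w'_r=\int_0^A2(R-s)\chi_r(s)\,ds$$
*satisfy $w'_r\le w_r$ for all $r$, and $\sum_r\max(d'_r-d_r,0)\le\nu$.*

*Proof.* Let $I(\gamma)=\int_0^A\min(2s,2\gamma(R-s))\,ds$. For $\gamma\le A/a$, integration gives
$$I(\gamma)=\frac\gamma{1+\gamma}R^2-\gamma a^2,$$
which is at most $\operatorname{ov}(\gamma)+\nu$ by Lemma 2. For $\gamma\ge A/a$, we have $I(\gamma)=A^2$, while $\operatorname{ov}$ is nondecreasing and at most $D$. Thus, for all $\gamma\ge0$,
$$I(\gamma)\le\operatorname{ov}(\gamma)+\nu,\qquad\int_0^A2s\,ds\le D+\nu,\qquad\int_0^A2(R-s)\,ds=R^2-a^2\le W.\tag{3}$$

The vectors $(d',w')$ obtained from all choices of $\chi$ form a convex set. It is compact, by weak compactness of the set of all $\chi$ in $L^2$. The real vectors that satisfy the desired inequalities form a closed, convex, downward closed set.

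Suppose that these two sets are disjoint. Strict separation gives nonnegative coefficients $\alpha_r,\beta_r$ such that, with $\psi(x,y)=\min_r(\alpha_rx+\beta_ry)$ and $\alpha^*=\max_r\alpha_r$,
$$\int_0^A\psi\big(2s,2(R-s)\big)\,ds>\sum_r(\alpha_rd_r+\beta_rw_r)+\nu\alpha^*\ge\sum_r\psi(d_r,w_r)+\nu\alpha^*.\tag{4}$$
On $[0,\infty)$, the function $\psi(\cdot,1)$ is nonnegative, concave and piecewise linear, with slopes in $[0,\alpha^*]$. By homogeneity and continuity, for $x,y\ge0$ we can therefore write
$$\psi(x,y)=\theta_0y+\theta_\infty x+\sum_{j=1}^n\theta_j\min(x,\gamma_jy),$$
where all coefficients are nonnegative and $\theta_\infty+\sum_{j=1}^n\theta_j\le\alpha^*$. Applying (3) to each term contradicts (4). ∎

*Proof of Theorem 2.* To *use position $s$* as a sandbox means to present $(m,0)$ with probability $\chi_m(s)$. AM gives each defended machine one of the following roles. The capacity of a role bounds the mass of machines that may take it.

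| Role | Real machine | Sandbox | Capacity |
|---|---|---|---|
| 1 | marked | marked, with its type drawn from the marked machines | $4a^2$ |
| 2 | marked | a uniform position in $[0,A]$ | $4aA$ |
| 3 | marked | $(m,0)$ with probability proportional to $w_m-w'_m$ | $W-R^2+a^2$ |
| $4_r$ | unmarked, of type $r$ | draw $s$ with density proportional to $2s\chi_r(s)$, then use a uniform position in $[0,s]$ | $d'_r$ |

We first check that every machine can be given a role. Roles 1–3 have total capacity $D-A^2+\nu$. By Lemma 3,
$$\sum_r\min(d_r,d'_r)\ge A^2-\nu.$$
Since also $D\ge4a^2$, we can choose masses $0\le x_r\le\min(d_r,d'_r)$ with
$$4a^2\le D-\sum_rx_r\le D-A^2+\nu.$$
AM puts mass $x_r$ in role $4_r$ and marks all its other machines. The marked machines receive roles independently of their types, so that role 1 is exactly full and roles 2 and 3 are within capacity.

Fix any $\rho$, and let $z$ be its average over the marked machines. Put
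$$\eta_r=1-\rho(r,0),\qquad\eta(s)=\sum_r\chi_r(s)\eta_r,\qquad Y=\int_0^A\eta(s)\,ds.$$
Role 1 contributes $4a^2z(1-z)$ to $u_{\rm M}$. Role 2 contributes at most $4azY$. The roles $4_r$ together contribute at most
$$\int_0^A2\big(1-\eta(s)\big)\int_0^s\eta(s')\,ds'\,ds=\int_0^A2(A-s)\eta(s)\,ds-Y^2.$$
Role 3 contributes at most $\sum_r(w_r-w'_r)\eta_r$. So role 3 and the undefended machines together contribute at most
$$W-\sum_rw'_r\eta_r=W-\int_0^A2(A-s)\eta(s)\,ds-2aY.$$
Adding these bounds gives
$$u_{\rm M}\le W+4a^2z(1-z)+2a(2z-1)Y-Y^2=W+a^2-\big(a(2z-1)-Y\big)^2.$$

The strategy of M named in the theorem has $\eta\equiv0$ and $z=1/2$. It infects all undefended machines and a quarter of those in role 1, and no others. It earns $W+a^2$, so it is a best response, and AM's loss is $a^2=\Lambda$. Lemma 1 now gives $V-W\le\Lambda$. Theorem 1 gives the reverse inequality and optimality. ∎

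Formula (1) also identifies the worst settings for AM.

**Corollary 1.** *Let $k=1$ and $D>1/2$. Over all settings with coverage $D$, the largest optimal loss with one bit is*
$$\bar\Lambda=\begin{cases}(2D-1)/5&\text{if }D\le8/11,\\[2pt] \big(\sqrt{D^2+4W^2}-2W\big)/4&\text{if }D\ge8/11.\end{cases}$$
*It occurs when no type contains both defended and undefended machines.*

*Proof.* These settings have $\operatorname{ov}\equiv0$, so they maximize (1). Put $x=2$ in the first case, and $x=D/(4\bar\Lambda)\in[1,2]$ in the second. In both cases,
$$\bar\Lambda(1+4x-x^2)=D-W,\qquad\bar\Lambda(x^2-1)\le W,$$
and the inequality is an equality if $x<2$.

We have $1/H\ge2x-x^2H$ and $\gamma-x^2\gamma/(1+\gamma)\ge-(x-1)^2$. So the denominator $N$ in (1) satisfies
$$N\ge1+4x-x^2-\kappa(x^2-1).$$
It follows that $\bar\Lambda N\ge D-(1+\kappa)W$. Equality holds for $\gamma\equiv x-1$ and $\kappa=(2-x)/x$. ∎

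**Impact.** AM cares only about its own machines. Even so, the equilibrium of Theorem 2 has total infection $V$, the least that any commitment can achieve. The undefended machines bear the burden, since all of them are attacked. Example 1 also shows that restricting M can hurt AM: if M were unable to read the mark, AM's loss would rise.

## 5 SPNE When AM Runs Several Sandboxes

Now let $k\ge1$ be arbitrary, and use the convention $0^0=1$. Define
$$f(x)=x(1-x)^k,\qquad g(x)=x(1-x)^{k-1},\qquad c_k=\frac{k^k}{(k+1)^{k+1}}.$$
On $[0,1]$, the function $f$ has maximum $c_k$ at $z_0=1/(k+1)$, and $g$ has maximum $c_{k-1}$ at $1/k$. Put
$$D_k=\frac1{1+c_{k-1}},\qquad\ell_k(D)=\max_{0\le x\le1}\big[Df(x)-W(1-x)\big].$$
For $D\ge1/2$, we have $\ell_1(D)=(2D-1)^2/(4D)$.

**Theorem 3.** *In every setting and for every set of marks, the optimal loss is at least $\ell_k(D)$. It is zero if and only if $D\le D_k$, and then no marks are needed.*

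*Proof.* By attacking everywhere with probability $x$, M earns at least $Wx+Df(x)$. Hence $V-W\ge\ell_k(D)$, and Lemma 1 gives the bound. Since
$$Df(x)-W(1-x)=(1-x)\big(Dg(x)-W\big),$$
the bound is positive when $Dc_{k-1}>W$, that is, when $D>D_k$.

Suppose that $D\le D_k$. AM draws one sandbox from the undefended machines and lets the other $k-1$ copy the host. If $b$ is M's average attack probability on the undefended machines, then
$$u_{\rm M}=Wb+(1-b)\sum_rd_r\,g\big(\rho(r,0)\big)\le Wb+(1-b)Dc_{k-1}\le W.$$
Always attacking earns $W$ and causes no loss. ∎

For $k\ge2$, the strategy that matches this bound uses one unmarked sandbox among marked ones as bait.

**Theorem 4.** *Let $D>D_k$, and suppose that $d_r\ge\min(1,2/k)\,w_r$ for every type $r$. Then the optimal loss with one bit is $\ell_k(D)$. If $D<1$, this equals $D(1-t)^k(1-kt)$, where $t\in\big(\frac1{k+1},\frac1k\big)$ solves*
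$$(1-t)^{k-1}\big((k+1)t-1\big)=W/D.$$

*Proof.* If $D=1$, running $k$ copies of the host gives loss $c_k=\ell_k(1)$. Assume that $D<1$. The left side of the equation goes from $0$ to $c_{k-1}>W/D$ on the stated interval, so a solution $t$ exists. Write
$$T=1-t,\qquad p=1-kt,\qquad q=(k+1)t-1,\qquad\phi=c_k-f,\qquad\Delta=\phi(t).$$
Then $p,q,\Delta>0$, $p+q=t$ and $W=DqT^{k-1}$. Integrating $\phi'(z)=(k+1)(z-z_0)(1-z)^{k-1}$ gives
$$\frac{\phi(z)}{(z-z_0)^2}=(k+1)\int_0^1v\big(1-z_0-v(z-z_0)\big)^{k-1}dv,\tag{5}$$
which is nonincreasing in $z$ on $(z_0,1]$.

*The strategy.* AM leaves a mass $D\Delta/c_k$ of its machines unmarked, with the same type distribution as the undefended machines. This requires $d_r\ge\tau w_r$ for all $r$, where $\tau=\Delta/(c_kqT^{k-1})$. By (5), $\Delta\le c_kq^2(k+1)/(2k)$. Since $q\le1/k$ and $T\ge1-1/k$,
$$\tau\le\frac{k+1}{2k^2(1-1/k)^{k-1}}.$$
This bound is $1$ for $k=1$, is $3/4$ for $k=2$, and is at most $2e/(3k)<2/k$ for $k\ge3$. So the requirement holds.

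AM marks its remaining machines, whose mass is $DtT^k/c_k$. It divides them into two groups independently of type.

| Real machine | Sandboxes | Mass |
|---|---|---|
| unmarked | $k$ unmarked | $D\Delta/c_k$ |
| marked | one unmarked and $k-1$ marked | $DqT^k/c_k$ |
| marked | $k$ marked | $DpT^k/c_k$ |

The types of unmarked sandboxes are drawn from the undefended machines, and those of marked sandboxes from the marked machines. All these draws are independent. Let $b$ and $z$ be M's average attack probabilities under the two distributions. Then
$$u_{\rm M}=Wb+\frac D{c_k}\Big[\Delta f(b)+T^k\big(q(1-b)g(z)+pf(z)\big)\Big].$$
At $(b,z)=(1,z_0)$, M earns $W+DpT^k$ and AM loses $DpT^k$. We show that M cannot earn more. Both $f$ and $g$ increase on $[0,z_0]$ and decrease on $[1/k,1]$, so we may assume that $z\in[z_0,1/k]$.

*A tangent inequality.* On this interval $\sqrt\phi$ is strictly increasing, so we can regard $g$ as a function of $\sqrt\phi$. In the interior, its derivative is
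$$\frac{2\sqrt{\phi(z)}\,g'(z)}{\phi'(z)}=2\cdot\frac{\sqrt{\phi(z)}}{(k+1)z-1}\cdot\frac{1-kz}{1-z}.$$
Both fractions are nonnegative and nonincreasing, the first by (5). So $g$ is concave as a function of $\sqrt\phi$. With $\xi=\sqrt{\phi(z)/\Delta}$, the tangent at $z=t$ gives
$$qT\big(g(z)-g(t)\big)\le2p\Delta(\xi-1).\tag{6}$$

*M's best response.* Write $1-b=\theta T$ with $\theta\ge0$. Using $W=DqT^{k-1}$ and $c_k=\Delta+Tg(t)$, we obtain
$$\frac{c_k}{DT^k}\big(W+DpT^k-u_{\rm M}\big)=p\Delta\xi^2-\theta qT\big(g(z)-g(t)\big)+\Delta\big(q\theta-\theta^k+T\theta^{k+1}\big).$$
By (6), the right side is at least
$$\Delta\Big[p(\xi-\theta)^2-p(1-\theta)^2+\big(p+q\theta-\theta^k+T\theta^{k+1}\big)\Big].$$
This is nonnegative, because comparing coefficients shows that
$$p+q\theta-\theta^k+T\theta^{k+1}=(1-\theta)^2\sum_{i=0}^{k-1}(p+it)\theta^i\ \ge\ p(1-\theta)^2.$$

So $(1,z_0)$ is a best response. It causes loss $DpT^k=Df(t)-W(1-t)\le\ell_k(D)$, and Theorem 3 gives equality. ∎

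Some condition on the types is necessary in Theorem 4. For $k=1$ and $D=0.6$, Corollary 1 gives a setting with optimal loss $1/25$, whereas $\ell_1(0.6)=1/60$.

## 6 When M Breaks Ties Against AM

Our strategies can leave M indifferent between responses that AM values differently. In Example 1, ignoring the mark is also a best response. A small perturbation removes the difficulty.

**Proposition 1.** *Let $\ell$ be the loss attained in Theorem 2, in Theorem 4, or in the case $D\le D_k$ of Theorem 3. For every $\varepsilon\in(0,1)$, there is a one-bit strategy against which every best response causes loss $(1-\varepsilon)\ell+\varepsilon Dc_k$.*

*Proof.* Let $\pi_0$ mark every defended machine and run $k$ copies of it. Then
$$u_{\rm M}(\pi_0,\rho)=\sum_rw_r\rho(r,0)+\sum_rd_rf\big(\rho(r,1)\big).$$
Let $\pi$ be the strategy from the relevant proof, or $\pi_0$ if $D=1$. Let $\rho^*$ attack with probability $1$ in unmarked environments and $z_0$ in marked ones. It is a best response to both $\pi$ and $\pi_0$, earning $W+\ell$ and $W+Dc_k$ respectively.

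Hence every best response to $(1-\varepsilon)\pi+\varepsilon\pi_0$ is a best response to both. As a best response to $\pi_0$, it earns exactly $W$ from the undefended machines. The rest of its utility is the stated loss. ∎

## 7 Guidelines for AM

Within this model, the results suggest three rules.

- If $D\le D_k$, draw one sandbox from the undefended machines and copy the host in the others.
- If $D_k<D<1$ and at least half of every type is defended, use the three groups of Theorem 4. Keep a sample of defended machines that looks exactly like the undefended population.
- If $k=1$, $D>1/2$ and some types are poorly covered, use the roles of Theorem 2.

The table shows the optimal loss as a share $L/D$ of the defended machines. All entries are evaluated from the formulas above. The last two columns assume that at least half of every type is defended.

| $D$ | One run, no marks, identical machines | One run, one bit, worst setting | One run, one bit | Two runs, one bit |
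|---|---|---|---|---|
| 0.6 | 13.9% | 6.7% | 2.8% | 0 |
| 0.7 | 20.4% | 11.4% | 8.2% | 0 |
| 0.8 | 23.4% | 15.5% | 14.1% | 0 |
| 0.9 | 24.7% | 20.1% | 19.8% | 7.7% |

## 8 Conclusions and Future Work

We proved lower bounds on AM's loss in the hard settings of the sandbox game. With one sandbox run, one visible bit attains the bound in every setting, and AM's own optimum then also minimizes total infections. With several runs, we found the exact threshold for complete protection. We also found the optimal loss with marks above that threshold, provided that no type is poorly covered.

Two questions remain. First, for $k\ge2$ we do not know whether one bit attains $V-W$ in settings outside Theorems 3 and 4. Second, our strategies use the distribution of undefended machines and assume that M values all machines equally. It would be useful to know how much of the gain survives when AM is uncertain about either.
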